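# Belief Network Synthesis and Refinement with an Exact Oracle: An Approximation Scheme for Networks of Bounded Width

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fitting the parameters of a belief network to a given list of cases is NP-hard even for trees. Valtorta and Loveland, who proved this, left open how much is gained if the expert can be questioned. We show that the problem then has a randomized fully polynomial approximation scheme for all Bayesian and Dempster–Shafer networks of bounded treewidth and bounded domain size. The expert must accept uncertain evidence and answer exactly, but need only report the belief in an output variable. Suppose that some parameter setting with no nonzero entry below $2^{-L}$ reproduces the expert. In time polynomial in $L$, $1/\varepsilon$, and the length of the instance and the answers, the algorithm finds parameters for the given structure whose beliefs are within a factor $e^{\varepsilon}$ of the expert's, on all evidence that both regard as possible. Loops, hidden variables, zeros, singular tables, and linear constraints on each table are allowed. When some tables are fixed in advance, polynomial dependence on $\log(1/\varepsilon)$ or on the width is impossible unless NP = RP. An expert who accepts only categorical evidence, or who may answer slightly inexactly, may have to be asked exponentially many questions.

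KEYWORDS: ***knowledge acquisition, knowledge base refinement, Bayesian networks, Dempster–Shafer theory, hidden variables, proper learning, treewidth, approximation schemes***

## 1. INTRODUCTION

Beliefs are easy to compute in a network whose junction tree has small nodes (Pearl [1], Lauritzen and Spiegelhalter [2]). Obtaining the numbers for such a network is harder. In systems such as MUNIN [3], an expert supplies the structure, and the parameters are adjusted until the network agrees with the expert. Valtorta and Loveland [4] called this a propose-and-fit cycle. They proved that the fit step is NP-hard, even on trees, when the cases are fixed in advance. Allowing relative error does not help, because their Theorem 3 uses only cases whose output is zero.

Their paper ends with an alternative: keep the expert on call and let the algorithm choose the questions. Results on rule bases [5] led them to expect that this would make certain trees tractable, but not general graphs.

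Much has since been learned about recovering a *function* from queries (Beimel et al. [6], Kakade et al. [7], Liu and Moitra [8]). These methods return a linear-algebraic description of the expert. They do not return the probability tables of the proposed network. The description has entries of either sign, it is determined only up to a change of basis at each edge, and it may have fewer dimensions than the network has hidden states. Even for a tree with three nodes, recovering the tables is nonnegative matrix factorization (Arora et al. [9]).

We show that an expert who answers exactly, and who accepts uncertain evidence, makes approximate fitting tractable for every structure of bounded width. Our algorithm either returns tables that agree with the expert to any prescribed relative error, or reports that no exact fit exists with its nonzero entries above a given threshold. The agreement is uniform over the evidence, so it covers exponentially unlikely findings and exponentially small beliefs. We assume no rank, positivity, or identifiability condition. Thus, for bounded width, both outcomes of the fit step can be produced automatically, whether or not the network has loops.

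The main obstacle is that a subnetwork must behave correctly on exponentially many bodies of evidence. We summarize this behavior by a linear subspace of bounded dimension, which records how the subnetwork's messages are related to the expert's linear description. Rounding such a subspace would be unsafe, because the linear description relies on cancellation. Instead, we classify the subspaces by the grid cells that they meet. There are only polynomially many classes, and they can serve as the states of a dynamic program.

Section 2 formalizes the problem and states the main theorem. Sections 3 to 5 prove it. Section 6 treats Dempster–Shafer networks, multiple outputs, and hidden Markov models. Section 7 shows how to choose among fits. Section 8 gives lower bounds that account for the restrictions on accuracy, width, and the oracle. Section 9 discusses related work, and Section 10 concludes.

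## 2. FORMALIZING SYNTHESIS WITH AN ORACLE

A *structure* has finite-valued variables and a list of *tables*. Table $a$ has a scope, which is a set of variables, and one entry for each configuration of that scope. Every variable lies in some scope. The vector $\theta_a$ of entries must belong to a polytope $\Theta_a$ in the unit cube, given by rational linear inequalities.

In a Bayesian network, the scopes are the families, and $\Theta_a$ requires $\theta_a$ to be a conditional probability table. With no further constraints, the task is *synthesis*. If $\Theta_a$ also confines the entries to intervals around an estimate, the task is *refinement*. A table can be fixed by making $\Theta_a$ a point.

The structure comes with a junction tree. This is a tree of sets of variables, called bags, such that each scope lies in a bag and the bags containing any one variable are connected. The *width* $s\ge2$ is an upper bound on the number of configurations of a bag. For fixed treewidth $t$ and domain size $k$, a junction tree of width $k^{t+1}$ can be found in linear time (Bodlaender [10]).

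Some variables are *inputs*, and one variable $H$ is the *output*. *Evidence* $\lambda$ assigns to each input $i$ a nonnegative vector $\lambda_i$, indexed by the values of that input. A unit vector $e_z$ represents tangible (categorical) evidence for the value $z$, and the all-ones vector $\mathbf 1$ represents no evidence. Other vectors represent intangible (virtual) evidence [1]. For a vector $\nu$ indexed by the values of $H$, put

$$Z_\theta(\lambda,\nu)=\sum_y \nu(y_H)\prod_a\theta_a(y)\prod_i\lambda_i(y_i),\qquad \mathrm{Bel}_\theta(\lambda)_z=\frac{Z_\theta(\lambda,e_z)}{Z_\theta(\lambda,\mathbf 1)},$$

where $y$ ranges over the configurations of all variables. Evidence is *possible* if the denominator is positive. A setting $\theta\in\prod_a\Theta_a$ is *admissible* if $Z_\theta(\mathbf 1,\mathbf 1)>0$. All strictly positive evidence is then possible.

The *expert* is an unknown admissible network with rational tables and the same inputs and output. Its structure and width are arbitrary. We write $Z_0$ and $\mathrm{Bel}_0$ for its functions. A *query* presents strictly positive rational evidence $\lambda$ and receives $\mathrm{Bel}_0(\lambda)$ exactly.

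Nonnegative vectors $f,f'$ are *within a factor* $t$ if $f\le tf'$ and $f'\le tf$ in every coordinate. An admissible $\theta$ is an *$\varepsilon$-fit* if $\mathrm{Bel}_\theta(\lambda)$ and $\mathrm{Bel}_0(\lambda)$ are within a factor $e^\varepsilon$ for all strictly positive $\lambda$. By continuity, the same then holds for all evidence, tangible or not, that is possible in both networks. An *exact fit* is a $0$-fit; its entries may be irrational. A setting is *$L$-bounded* if all its nonzero entries are at least $2^{-L}$.

PROBLEM NAME  Synthesis and Refinement with an Oracle (SRO).

PROBLEM INSTANCE  A structure of width $s$; a positive integer $L$; rationals $\varepsilon,\gamma\in(0,1]$; query access to an expert.

QUESTION  Find a rational $\varepsilon$-fit, or report correctly that there is no $L$-bounded exact fit.

**THEOREM 1** *A randomized algorithm solves SRO with probability at least $1-\gamma$. It makes $O(s^3n^2)$ queries, where $n$ is the number of tables and inputs. Its running time is $(BL/\varepsilon)^{s^{O(1)}}$, where $B$ is the bit length of the instance and of the answers received.*

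In particular, suppose that the expert is a setting of the given structure whose entries are quotients of $L$-bit integers. The answers then have polynomial length, and for fixed $s$ the algorithm is a fully polynomial approximation scheme.

We now set up notation for the proof. The *propagation tree* $T$ is a rooted binary tree with one leaf for each table, one for each $\lambda_i$, and one for $\nu$. Leaves of the last two kinds are called *ports*. To build $T$, root the junction tree and attach each leaf to a bag containing its scope. Split bags with more than two children into copies, delete branches containing none of the attached leaves, and suppress nodes with one child. Let $N=O(n)$ be the number of nodes of $T$, and $N_v$ the number in the subtree at $v$. The children of an internal node $v$ are always called $u$ and $w$.

The *message* $m_v$ of a leaf is the vector that it holds. The message of an internal node is the product of the leaves below it, summed over the variables that occur in no other leaf. The remaining variables lie in one bag, so $m_v$ has dimension $s_v\le s$. We have

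$$m_v=\Phi_v(m_u,m_w),\qquad m_{\rm root}=Z_\theta,\qquad Z_\theta=\langle m_v,o_v\rangle. \tag{1}$$

Here $\Phi_v$ is a known bilinear map with coefficients in $\{0,1\}$. The nonnegative *outside message* $o_v$ depends only on the leaves not below $v$.

Put $\delta=\varepsilon/(100N)$ and $\rho=1+\delta$. Write $f\approx_j f'$ if $f$ and $f'$ are within a factor $\rho^j$. Let $K$ be the least integer with $\rho^K\ge\max(2^L,s^2)$, so that $K=O((L+\log s)/\delta)$. A *box of range $t$* is a Cartesian product of cells, each of which is $\{0\}$ or $[\rho^j,\rho^{j+1}]$ with $-Kt\le j<Kt$. In any given dimension at most $s$, the number of boxes of range $N$ is at most

$$M=(2KN+1)^s.$$

**LEMMA 1**

(i) *Points $f,f'$ of the same box satisfy $f\approx_1f'$.*

(ii) *If $f\approx_if'$ and $g\approx_jg'$, then $\Phi(f,g)\approx_{i+j}\Phi(f',g')$ for every bilinear map $\Phi$ with nonnegative coefficients.*

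(iii) *If $f$ and $g$ lie in boxes of ranges $N_u$ and $N_w$, then $\Phi_v(f,g)$ lies in a box of range $N_v$.*

(iv) *If $\theta$ is $L$-bounded and the ports hold 0–1 vectors, then $m_v$ and $o_v$ lie in boxes of range $N$.*

*Proof*  Parts (i) and (ii) are immediate. For (iii), each coordinate of $\Phi_v(f,g)$ is a sum of at most $s^2$ products $f_ig_j$, and $N_v=N_u+N_w+1$. For (iv), each coordinate is a sum of at most $s^N$ products of at most $N$ leaf entries. If it is nonzero, it lies in $[2^{-LN},s^N]$. ■

## 3. A LINEAR DESCRIPTION OF THE EXPERT

The expert reveals only a quotient, so we first determine what cancels. Call an input $i$ *idle* if $\mathrm{Bel}_0$, on strictly positive evidence, does not depend on $\lambda_i$. Let $I$ be the set of idle inputs, and let $R$ be the set of all other ports, including the output port. We regroup the arguments of $Z_\theta$ as $(\lambda_I,\lambda_R)$, with $\nu$ included in $\lambda_R$. Define

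$$F(\lambda_R)=Z_0(\mathbf 1,\lambda_R)/Z_0(\mathbf 1,\mathbf 1).$$

This polynomial has nonnegative coefficients and is linear in the vector at each port of $R$.

**LEMMA 2** *If $Z$ is $Z_0$, or is $Z_\theta$ for an exact fit $\theta$, then*

$$Z(\lambda_I,\lambda_R)=Z(\lambda_I,\mathbf 1)\,F(\lambda_R). \tag{2}$$

*Proof*  The polynomial $Z$ is homogeneous of degree one in the vector at each port. Its factors are homogeneous in each of these vectors, so each port occurs in exactly one irreducible factor. Let $G(\lambda,\nu)$ be the irreducible factor containing $\nu$. It is nonzero at the all-ones point, because $Z$ is. The inputs outside $G$ are idle, since their factors cancel from the belief.

Suppose that an idle input $i$ occurs in $G$. Let $\lambda'$ be $\lambda$ with $\lambda_i$ replaced by $\mathbf 1$. Then

$$G(\lambda,\nu)\,G(\lambda',\mathbf 1)=G(\lambda',\nu)\,G(\lambda,\mathbf 1)$$

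holds on an open set, and hence as an identity between nonzero polynomials. So $G(\lambda,\nu)$ divides a factor on the right. This is impossible, because the first factor does not involve $\lambda_i$ and the second does not involve $\nu$. Thus $G$ involves exactly the ports in $R$.

Let $G_0$ be the corresponding factor of $Z_0$. Equality of beliefs gives $G(\lambda,\nu)G_0(\lambda,\mathbf 1)=G_0(\lambda,\nu)G(\lambda,\mathbf 1)$. Hence $G$ divides $G_0$, and the two are proportional. Both become $F$ when normalized at the all-ones point, and (2) follows. ■

Let $X_v$ be the set of assignments of values to the ports of $R$ below $v$. If there are no such ports, $X_v$ consists of the empty assignment. We identify assignments with tuples of unit vectors.

A *linear scheme* consists of a rational vector $b_\ell(x)$ for each leaf $\ell$ and $x\in X_\ell$, and a rational bilinear map $\Psi_v$ for each internal node. It defines

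$$b_v(x,x')=\Psi_v(b_u(x),b_w(x'))\in\mathbb R^{r_v}.$$

We require $r_v\le s$ and $r_{\rm root}=1$. Entries may be negative. The scheme *computes $F$* if $b_{\rm root}(x)=F(x)$ for all $x$.

**LEMMA 3** *With $O(s^3N^2)$ queries, in polynomial time, and with probability at least $1-\gamma$, one can find $I$ and then either find a linear scheme computing $F$ or report correctly that no exact fit exists.*

The proof combines the usual method for learning multiplicity automata [6, 11] with the fractional-linear behavior of beliefs familiar from sensitivity analysis [12].

*Proof*  A *random point* has independent coordinates, uniform on $\{1,\dots,J\}$. A nonzero polynomial of degree $d$ vanishes at a random point, or at a fixed translate of one, with probability at most $d/J$ (Schwartz [13]). We will need $O(s^3N^2)$ polynomials of degree at most $2sN$ not to vanish. A suitable $J=O(s^4N^3/\gamma)$ ensures this with probability at least $1-\gamma$, and we assume that it happens.

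*Finding $I$.* For each input $i$, query a random $\lambda$ and a copy $\lambda'$ in which $\lambda_i$ is redrawn. If $i$ is not idle, then for some $z$ the polynomial

$$Z_0(\lambda,e_z)Z_0(\lambda',\mathbf 1)-Z_0(\lambda',e_z)Z_0(\lambda,\mathbf 1)$$

is nonzero, so the answers differ. From now on, hold the idle inputs at $\mathbf 1$. These polynomials remain nonzero, since beliefs are unaffected.

*Evaluating $F$.* Fix random evidence $\mu$, and put $\tilde F=F/F(\mu,\mathbf 1)$. To evaluate $\tilde F(\lambda,\nu)$ at a point that is independent of $\mu$ and is random up to translation, change $\mu$ into $\lambda$ one input at a time. Let $\lambda',\lambda''$ be consecutive points, differing at input $i$. Their beliefs $p',p''$ are distinct, as above. Query also the point that has $\lambda'_i+\lambda''_i$ at that input. By linearity, its belief is

$$(1-t)p'+tp'',\qquad t=\frac{F(\lambda'',\mathbf 1)}{F(\lambda',\mathbf 1)+F(\lambda'',\mathbf 1)}.$$

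This determines $t$, and hence the ratio of the two values of $F$. The product of these ratios is $\tilde F(\lambda,\mathbf 1)$, and $\tilde F(\lambda,\nu)=\tilde F(\lambda,\mathbf 1)\langle\nu,\mathrm{Bel}_0(\lambda)\rangle$. One evaluation costs $O(N)$ queries.

*Building the scheme.* At a node $v$, regard $\tilde F$ as a bilinear form $\tilde F(\alpha,\zeta)$. The argument $\alpha$ ranges over the tensor product of the spaces at the ports of $R$ below $v$, and $\zeta$ over that of the remaining ports of $R$. Draw random points $\xi^1,\dots,\xi^s$. Write $\xi^i_v$ and $\xi^i_{\bar v}$ for their parts below and outside $v$, and evaluate

$$\Delta_v=\big(\tilde F(\xi^i_v,\xi^j_{\bar v})\big)_{i,j\le s}.$$

Let $r_v$ be the rank of $\Delta_v$, and $\Delta'_v$ its leading $r_v\times r_v$ submatrix.

Suppose that an exact fit exists. By (1) and (2), the bilinear form has some rank $r\le s$. The leading minor of order $r$ is a nonzero polynomial in the $\xi^i$, since unit vectors can be substituted to select a nonsingular submatrix of the form. Thus $r_v=r$, the matrix $\Delta'_v$ is invertible, and the functionals $\tilde F(\xi^i_v,\cdot)$, $i\le r_v$, span all the functionals $\tilde F(\alpha,\cdot)$. Defining

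$$b_v(\alpha)=\big(\tilde F(\alpha,\xi^j_{\bar v})\big)_{j\le r_v}(\Delta'_v)^{-1},$$

we obtain $\tilde F(\alpha,\cdot)=\sum_i b_v(\alpha)_i\,\tilde F(\xi^i_v,\cdot)$. Applying this identity at $u$ and then at $w$ gives

$$b_v(\alpha\otimes\alpha')=\sum_{i,k}b_u(\alpha)_i\,b_w(\alpha')_k\;b_v(\xi^i_u\otimes\xi^k_w).$$

This defines $\Psi_v$ from the values of $\tilde F$ at the $s^3$ points $(\xi^i_u,\xi^k_w,\xi^j_{\bar v})$, each of which is a random point. At a port $\ell\in R$, we obtain $b_\ell(e_z)$ from

$$\tilde F(e_z,\xi^j_{\bar\ell})=\tilde F(\xi^j_\ell+e_z,\xi^j_{\bar\ell})-\tilde F(\xi^j).$$

At the other leaves, $b_\ell=1$. At the root, the scheme computes $\tilde F/\tilde F(\xi^1)$.

Since an exact fit may not exist, test this last identity at a fresh random point. If the test fails, or if some $\Delta'_v$ was singular, report that there is no exact fit. Otherwise the identity holds. Rescale the root so that its value at the all-ones point is 1. The scheme now computes $F$. ■

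The rest of the algorithm is deterministic and makes no queries.

## 4. ENCLOSING THE LINEAR DESCRIPTION

There are exponentially many vectors $b_v(x)$. We cover them by polynomially many polytopes that are compatible with the maps $\Psi_v$ and are narrow at the root.

An *enclosure* assigns to each node $v$ a finite set $Q_v$ of states, and to each state $q\in Q_v$ a polytope $P_q\subseteq\mathbb R^{r_v}$. Each internal node has a transition map $\tau_v:Q_u\times Q_w\to Q_v$. We require:

- **(E1)** At a leaf $\ell$, we have $Q_\ell=X_\ell$ and $b_\ell(x)\in P_x$.
- **(E2)** At an internal node, $\Psi_v(P_p,P_{p'})\subseteq P_{\tau_v(p,p')}$ for all $p\in Q_u$ and $p'\in Q_w$.
- **(E3)** At the root, any two members of the same $P_q$ are nonnegative and within a factor $e^{\varepsilon/4}$.

Running the transitions upward gives each $x\in X_v$ a state $q_v(x)$. By (E1) and (E2), $b_v(x)\in P_{q_v(x)}$.

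For a finite set $Y$ of vectors, let $[Y]$ denote the convex hull of $Y\cup-Y$. We use a simple form of the kernels of Agarwal et al. [14].

**LEMMA 4** *Every nonempty finite set $Y$ of nonzero vectors in $\mathbb Q^d$ has a subset $Y'$ of size at most $d+\lceil2d/\delta\rceil^d$ with $Y\subseteq\rho[Y']$. It can be found in time polynomial in $|Y|^d$, $(2d/\delta)^d$, and the length of the data.*

*Proof*  Choose from $Y$ a basis of its span that has maximum volume. By Cramer's rule, every member of $Y$ has coordinates in $[-1,1]$ in this basis. Divide the coordinate cube into cubes of side at most $\delta/d$. Let $Y'$ contain the basis and one member of $Y$ from each occupied cube. Each $y\in Y$ is a member of $Y'$ plus a combination of basis vectors whose coefficients have absolute sum at most $\delta$. ■

Write $\hat b=(1,b)$, and define the bilinear map $\hat\Psi_v((t,b),(t',b'))=(tt',\Psi_v(b,b'))$.

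**LEMMA 5** *Given a linear scheme computing $F$, in time $(BL/\varepsilon)^{s^{O(1)}}$ one can either find an enclosure with $|Q_v|\le M$ for all $v$, or report correctly that there is no $L$-bounded exact fit. Each polytope has the form $P_q=\{b:\hat b\in\hat P_q\}$, where $\hat P_q$ is the convex hull of an explicit list of rational points.*

The proof adapts the counterexample method of Angluin [15] and Rivest and Schapire [16]. Here the algorithm finds its own counterexamples.

*Proof*  A *context* for $v$ is an assignment to the ports of $R$ that are not below $v$. If an $L$-bounded exact fit exists, then (1) and (2) give

$$F(x,c)=\kappa\,\langle m_v(x),o_v(c)\rangle \tag{3}$$

for all $x\in X_v$ and all contexts $c$. Here $\kappa>0$ is a constant, and the messages are those of the fit with its idle inputs at $\mathbf 1$. By Lemma 1(iv), they lie in boxes of range $N$. The algorithm does not know these messages; we use them only to bound its running time.

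Keep a set $\mathcal C_v$ of contexts for each internal node, initially empty. Repeat the following three steps.

*Step 1: states.* Work upward from the leaves. Call $x,x'\in X_v$ *close* if $F(x,c)\approx_1F(x',c)$ for all $c\in\mathcal C_v$. Let $Q_v$ be a maximal subset of $Q_u\times Q_w\subseteq X_v$ in which no two distinct members are close. Let $\tau_v(p,p')$ be a member of $Q_v$ that is close to $(p,p')$. Then $\tau_v$ is onto. Under (3), assignments whose messages share a box are close, so $|Q_v|\le M$. If this bound fails, report that there is no $L$-bounded exact fit.

*Step 2: polytopes.* For each state $q\in Q_v$ we choose a nonempty set $U_q$ of assignments whose state is $q$, and put

$$\hat P_q=\rho^{N_v}\big[\{\hat b_v(y):y\in U_q\}\big].$$

At a leaf, take $U_x=\{x\}$. At an internal node, form the union of the sets $U_p\times U_{p'}$ with $\tau_v(p,p')=q$. Apply Lemma 4 to the vectors $\hat b_v(y)$ for $y$ in this union, and let $U_q$ contain one assignment for each vector retained. By bilinearity, and since $N_v=N_u+N_w+1$, we have $\hat\Psi_v(\hat P_p,\hat P_{p'})\subseteq\hat P_q$. Thus (E1) and (E2) hold.

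*Step 3: test.* Every root state $q$ is itself a complete assignment. Test whether $F(y)\approx_{3N}F(q)$ for every root state $q$ and every $y\in U_q$.

Suppose that all tests succeed. Any $b\in P_q$ equals $\sum_{y\in U_q}t_yF(y)$ with $\sum t_y=1$ and $\sum|t_y|\le\rho^N$. Therefore

$$|b-F(q)|\le\rho^N(\rho^{3N}-1)F(q)\le\frac{\varepsilon}{20}F(q).$$

This implies (E3), and we stop.

Suppose instead that the test fails for some $y\in U_q$. Transform $y$ into $q$ by visiting the internal nodes, children before parents. When $v$ is visited, the part of the current assignment below $v$ is a pair of states $(p,p')$. Replace it by $p''=\tau_v(p,p')$. There are fewer than $N$ replacements, so for one of them, made in a context $c$,

$$F((p,p'),c)\not\approx_3F(p'',c).$$

Add $c$ to $\mathcal C_v$ and return to Step 1.

Under (3), $o_v(c)$ cannot share a box with $o_v(c')$ for any earlier $c'\in\mathcal C_v$. If it did, we would have

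$$F((p,p'),c)\approx_1F((p,p'),c')\approx_1F(p'',c')\approx_1F(p'',c).$$

Hence each node receives at most $M$ contexts. If $NM+1$ rounds pass without success, report that there is no $L$-bounded exact fit.

Each round handles $(BL/\varepsilon)^{s^{O(1)}}$ assignments. Each vector $b_v(y)$ has polynomial bit length, because its computation uses every map of the scheme at most once. The time bound follows. ■

## 5. SRO IS TRACTABLE FOR BOUNDED WIDTH

We seek a setting that approximately satisfies (2). Let $X_v^+$ be the set of assignments $x=(x_I,x_R)$ to all ports below $v$. To follow both sides of (2), define the doubled message

$$f_v^\theta(x)=\big(m_v(x_I,x_R),\;m_v(x_I,\mathbf 1)\big)\in\mathbb R_{\ge0}^{2s_v}.$$

It is propagated by the bilinear map $\bar\Phi_v$ that applies $\Phi_v$ to each half. Lemma 1(iii) holds for $\bar\Phi_v$ as well. A *$v$-box* is a box of range $N_v$ in $\mathbb R^{2s_v}$.

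Fix the enclosure from Lemma 5. The *pattern* of a linear subspace $V\subseteq\mathbb R^{1+r_v}\otimes\mathbb R^{2s_v}$ is

$$\pi_v(V)=\{(q,A):\ q\in Q_v,\ A\text{ is a }v\text{-box, and }\hat b\otimes g\in V\text{ for some }b\in P_q,\ g\in A\}.$$

There are exponentially many sets of pairs $(q,A)$, but few of them are patterns. To show this we use the following published result.

**FACT** (Basu, Pollack, and Roy [17]) *Consider $m$ rational polynomials of degree at most $h\ge2$ in $k$ real variables. In time polynomial in the input length and in $(mh)^{k^2}$, one can*

(i) *list all sign vectors that the polynomials take on $\mathbb R^k$;*

(ii) *convert a formula built from them, with one block of existential quantifiers, into an equivalent quantifier-free formula whose polynomials have degree $h^{O(k)}$.*

**LEMMA 6** *The set $\Pi_v$ of all patterns at $v$ has size $(BL/\varepsilon)^{s^{O(1)}}$ and can be listed in that time.*

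*Proof*  The ambient space has dimension $d\le2s(s+1)$. Every subspace is the kernel of a real $d\times d$ matrix $\Lambda$.

Fix $(q,A)$. By Carathéodory's theorem, $\hat P_q$ is the union of the convex hulls of the sets of at most $s+2$ of its listed points. For each such set, consider the statement that its hull contains a point $\hat b$ with first coordinate 1, and $A$ contains a point $g$, such that $\Lambda(\hat b\otimes g)=0$. This is an existential formula with $O(s)$ bound variables, $d^2$ free variables, and $O(s^2)$ polynomials of degree at most three. Eliminate its quantifiers.

Over all pairs $(q,A)$ and all such sets, we obtain $(BL/\varepsilon)^{s^{O(1)}}$ polynomials of degree $2^{s^{O(1)}}$ in the $d^2$ entries of $\Lambda$. Their signs determine $\pi_v(\ker\Lambda)$. List the sign vectors that occur, and read off the patterns. ■

For each table $a$ and each box of range 1 that meets $\Theta_a$, find a rational point of the intersection by linear programming. Call the set of these points $\Theta'_a$.

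A *labeling* chooses a table $\theta_a\in\Theta'_a$ for each $a$. It also chooses, for each node $v$, a pattern $\pi_v\in\Pi_v$ and a box $D_v\subseteq\mathbb R^{s_v}$ of range $N_v$. The boxes $D_v$ follow the messages when all ports hold $\mathbf 1$, and serve to exclude the zero network. A labeling is *valid* if it satisfies the following conditions.

- **(V1)** At a leaf $\ell$, for each $x\in X_\ell^+$ there is a pair $(x_R,A)\in\pi_\ell$ with $f^\theta_\ell(x)\in A$. Also, $m_\ell(\mathbf 1,\mathbf 1)\in D_\ell$.
- **(V2)** At an internal node, for all $(p,A)\in\pi_u$ and $(p',A')\in\pi_w$ there is a pair $(\tau_v(p,p'),A'')\in\pi_v$ such that $\bar\Phi_v(A,A')$ meets $A''$. Also, $\Phi_v(D_u,D_w)$ meets $D_v$.
- **(V3)** At the root, for each $(q,A)\in\pi_{\rm root}$ there are $b\in P_q$ and $(g_1,g_2)\in A$ with $g_1=bg_2$. Also, $D_{\rm root}\ne\{0\}$.

**LEMMA 7** *The setting $\theta$ of any valid labeling is an $\varepsilon$-fit.*

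*Proof*  We claim that for each $v$ and each $x\in X_v^+$ there is a pair $(q_v(x_R),A)\in\pi_v$ such that

$$f_v^\theta(x)\approx_{N_v}g\qquad\text{for all }g\in A.$$

At a leaf, this follows from (V1) and Lemma 1(i). At an internal node, take the boxes $A,A'$ supplied for the children, and the box $A''$ supplied by (V2). Choose $g\in A$ and $g'\in A'$ with $\bar\Phi_v(g,g')\in A''$. For every $g''\in A''$, Lemma 1 gives

$$f_v^\theta(x)\approx_{N_u+N_w}\bar\Phi_v(g,g')\approx_1g''.$$

This proves the claim. The same induction shows that $Z_\theta(\mathbf 1,\mathbf 1)\approx_Ng$ for all $g\in D_{\rm root}$. Hence $\theta$ is admissible.

Let $x$ be an assignment to all ports. Take the pair $(q,A)$ given by the claim at the root, and the numbers $b,g_1,g_2$ given by (V3). Then

$$Z_\theta(x_I,x_R)\approx_Ng_1=bg_2,\qquad g_2\approx_NZ_\theta(x_I,\mathbf 1).$$

Both $b$ and $F(x_R)$ lie in $P_q$, so they are within a factor $e^{\varepsilon/4}$. Since $\rho^{2N}e^{\varepsilon/4}\le e^{\varepsilon/2}$, we conclude that

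$$Z_\theta(\lambda_I,\lambda_R)\ \text{ and }\ Z_\theta(\lambda_I,\mathbf 1)F(\lambda_R)\ \text{ are within a factor }e^{\varepsilon/2} \tag{4}$$

whenever all ports hold unit vectors. Both expressions are linear in the vector at each port, so (4) holds for all nonnegative vectors.

For strictly positive evidence, $Z_\theta(\lambda_I,\mathbf 1)>0$. Apply (4) with $\nu=e_z$ and with $\nu=\mathbf 1$, and divide. By (2), the resulting quotient of values of $F$ is the expert's belief. The two beliefs are therefore within a factor $e^\varepsilon$. ■

**LEMMA 8** *Let $\theta^*$ be an $L$-bounded exact fit. For each $a$, let $\theta_a\in\Theta'_a$ be the point chosen for a box containing $\theta_a^*$. Then $\theta$ is the setting of a valid labeling.*

*Proof*  Define

$$V_v=\operatorname{span}\{\hat b_v(x_R)\otimes f_v^{\theta^*}(x):x\in X_v^+\},\qquad\pi_v=\pi_v(V_v).$$

Let $D_v$ be a box of range $N_v$ containing the message of $\theta^*$ when all ports hold $\mathbf 1$. Such a box exists by Lemma 1(iii) and induction. At table leaf $a$, take $D_a$ to be the box for which $\theta_a$ was chosen.

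At a port, the doubled message does not depend on the setting, so (V1) follows from (E1). At table leaf $a$, the box $D_a\times D_a$ contains both $(\theta^*_a,\theta^*_a)$ and $(\theta_a,\theta_a)$, so (V1) holds there too.

For (V2), there is a bilinear map $\Gamma_v$ on the tensor products that satisfies

$$\Gamma_v(\beta\otimes g,\ \beta'\otimes g')=\hat\Psi_v(\beta,\beta')\otimes\bar\Phi_v(g,g'),$$

because the right side is linear in each of its four arguments. It sends a generator of $V_u$ and a generator of $V_w$ to a generator of $V_v$. Hence $\Gamma_v(V_u,V_w)\subseteq V_v$.

Now let $(p,A)\in\pi_u$ have witnesses $b,g$, and let $(p',A')\in\pi_w$ have witnesses $b',g'$. Put $b''=\Psi_v(b,b')$ and $g''=\bar\Phi_v(g,g')$. Then $\hat b''\otimes g''\in V_v$. By (E2), $b''\in P_{\tau_v(p,p')}$. By Lemma 1(iii), $g''$ lies in some $v$-box $A''$. Thus $(\tau_v(p,p'),A'')\in\pi_v$, and $\bar\Phi_v(A,A')$ meets $A''$. The condition on the boxes $D_v$ is witnessed by the messages of $\theta^*$.

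For (V3), consider the linear functional

$$(\beta_0,\beta_1)\otimes(g_1,g_2)\longmapsto\beta_0g_1-\beta_1g_2.$$

By (2), it vanishes on the generators of $V_{\rm root}$. So $\hat b\otimes g\in V_{\rm root}$ implies $g_1=bg_2$. Finally, $D_{\rm root}\neq\{0\}$ because $\theta^*$ is admissible. ■

*Proof of Theorem 1*  Run the algorithms of Lemmas 3 and 5, stopping if either makes a report. List the patterns by Lemma 6.

Each node has $(BL/\varepsilon)^{s^{O(1)}}$ possible labels. Each validity condition involves only a node and its children. It is decided by comparisons and by existential sentences in $O(s)$ real variables, one for each relevant combination of states and boxes. In (V3), $P_q$ is an interval whose endpoints are found by linear programming. By the Fact, all conditions can be tabulated within the stated time.

A dynamic program now records, from the leaves upward, which labels of a node extend to its whole subtree. It finds a valid labeling if there is one, and Lemma 7 shows that the resulting setting is an $\varepsilon$-fit. If there is none, Lemma 8 shows that there is no $L$-bounded exact fit. Only Lemma 3 uses queries or randomness. ■

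By (2) and (4), the fitted network and the expert also agree on which evidence is possible, provided that the idle inputs are left at $\mathbf 1$. The algorithm identifies those inputs, so evidence on them can simply be discarded.

## 6. DEMPSTER–SHAFER NETWORKS AND MULTIPLE OUTPUTS

Consider a Dempster–Shafer network on a Markov tree (Shafer et al. [18]) in which each node has a frame of at most $k$ elements. Each unknown mass function is confined to a rational polytope. An input is a mass function on a prescribed list of focal sets. The output is the mass function on the root's frame given by Dempster's rule. This includes the DS-trees of [4]. Fits are defined as before, using the output masses. A bound on their relative error applies also to beliefs and plausibilities, which are sums of masses.

**COROLLARY 1** *Theorem 1 holds for Dempster–Shafer networks, with $s=2^{4k}$.*

*Proof*  By copying nodes and adding vacuous mass functions, arrange that each node $t$ has at most two children and exactly one mass function. Introduce a variable $A_t$ whose values are its possible focal sets. An unknown or fixed mass function becomes a table on $A_t$, and an input mass function becomes evidence on $A_t$.

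Introduce also a variable $S_t$ whose values are the nonempty subsets of the frame of $t$. Transfer a child's set to $t$ by projecting it on their common variables and extending it to the frame of $t$. A fixed 0–1 table requires $S_t$ to be the intersection of $A_t$ with the sets transferred from the children. These tables have at most four variables each, and their scopes form a junction tree.

By the Markov property, $S_{\rm root}$ is the projection of the intersection of all the chosen focal sets. Choices with empty intersection have weight zero. With $S_{\rm root}$ as output, $\mathrm{Bel}_\theta$ is therefore the mass function given by Dempster's rule. ■

**COROLLARY 2** *Suppose that a structure of width $s$ has any number of outputs and that the expert reports the belief in each. Then Theorem 1 holds, with width $3s^4$, for fitting all outputs simultaneously.*

*Proof*  Number each output's values from $\{1,\dots,s\}$. Copy bags so that the junction tree is binary and each output is assigned its own bag containing it. Add to every bag a new three-valued input, called its selector, and a relay variable with values in $\{1,\dots,s\}$.

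A fixed 0–1 table makes the relay equal to the bag's output, the left child's relay, or the right child's relay, as the selector directs. If the selected variable does not exist, the relay equals 1. Each bag gains one selector and at most three relays. Take the root relay as the only output.

Its belief is a known convex combination of the original output beliefs and a point mass. Hence its oracle can be simulated, and exact fits are preserved. Tangible evidence on the selectors recovers each original output, so an $\varepsilon$-fit of the new network fits them all. ■

Suppose that all $n$ observed variables of a Bayesian network are both inputs and outputs. By the chain rule, an $(\varepsilon/n)$-fit gives every configuration of these variables its correct probability within a factor $e^\varepsilon$. Zero probabilities are covered, since by induction a prefix is impossible in one network exactly when it is impossible in the other. This yields an approximation scheme for the finite-horizon realization problem.

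**COROLLARY 3** *Fix $k$ and a finite alphabet. Let a distribution on strings of length $n$ be given as $P(x)=\alpha^{\mathsf T}A_{1,x_1}\cdots A_{n,x_n}\omega$, with rational matrices and vectors of any size and sign. Suppose that $P$ is generated by a $k$-state hidden Markov model with time-dependent, $L$-bounded tables. In randomized time polynomial in the input length, $L$, and $1/\varepsilon$, one can find a $k$-state model with time-dependent tables that gives every string $x$ a probability within a factor $e^\varepsilon$ of $P(x)$.*

*Proof*  Take the expert to be the network whose only table is $P$. Its answers can be computed by matrix multiplication. Apply Corollary 2 with accuracy $\varepsilon/n$. ■

## 7. CHOOSING AMONG FITS

The expert's answers seldom determine the parameters. Lemma 8 represents *every* $L$-bounded exact fit by a valid labeling, so the dynamic program can optimize over all of them.

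A *probe* is a function $W(\theta)=Z_{\theta'}(\mathbf 1,\mathbf 1)$, where $\theta'$ is obtained from $\theta$ by overwriting prescribed entries with prescribed values in $\{0,1\}$. In a Bayesian network, the probability of any partial configuration is a probe, even if it involves hidden variables. So is its probability under an intervention. A conditional probability is a quotient of two probes.

**THEOREM 2** *Suppose that an $L$-bounded exact fit exists. With the queries and success probability of Theorem 1, one can do either of the following.*

(i) *Given a rational estimate $\theta^0$, find in time $(BL/\varepsilon)^{s^{O(1)}}$ an $\varepsilon$-fit $\theta$ such that $\|\theta-\theta^0\|_1\le\|\theta^*-\theta^0\|_1$ for every $L$-bounded exact fit $\theta^*$.*

(ii) *Given probes $W_1,\dots,W_t$, find in time $(BL/\varepsilon)^{(st)^{O(1)}}$ a list of $\varepsilon$-fits with the following property. For every $L$-bounded exact fit $\theta^*$, some $\theta$ on the list has $W_j(\theta)$ within a factor $e^\varepsilon$ of $W_j(\theta^*)$ for all $j$.*

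*Proof*  For (i), construct $\Theta'_a$ by choosing in each box a point of $\Theta_a$ nearest to $\theta^0_a$ in the 1-norm. This is a linear program. The setting in Lemma 8 is then no farther from $\theta^0$ than $\theta^*$ is. The distance is a sum over leaves, so the dynamic program can minimize it.

For (ii), add to each label one box for each probe. Treat it like $D_v$ in (V1) and (V2), but with the overwritten tables. Output one valid labeling for each tuple of root cells that occurs. Overwriting entries preserves the property that $\theta_a$ and $\theta^*_a$ share a box. Hence the proof of Lemma 8 gives a valid labeling whose root cells contain the values $W_j(\theta^*)$. By the induction in Lemma 7, the listed setting $\theta$ with these cells satisfies $W_j(\theta)\approx_NW_j(\theta^*)$. ■

Part (ii) applies to causal effects that observation does not determine, as in Balke and Pearl [19], when the hidden variables have given finite domains and the width is bounded. The range of a probe on the list, widened by a factor $e^\varepsilon$, contains its value on every $L$-bounded exact fit. The endpoints of the unwidened range are attained by $\varepsilon$-fits, though not necessarily by exact fits.

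## 8. LOWER BOUNDS

We first consider accuracy and width. The randomized exponential time hypothesis states that, for some $c>0$, 3SAT on $n$ variables has no bounded-error algorithm running in time $O(2^{cn})$. By sparsification (Impagliazzo et al. [20]) and the standard linear-size reduction, it implies the same for one-in-three satisfiability without negations, with $n$ the number of clauses and some constant $c_0>0$.

**THEOREM 3** *Consider SRO for singly connected Bayesian networks in which some tables are fixed, with the promise that an $L$-bounded exact fit exists.*

(i) *Unless NP = RP, it cannot be solved for width 36 in randomized time polynomial in $B$, $L$, and $\log(1/\varepsilon)$.*

(ii) *Unless NP = RP, it cannot be solved for $\varepsilon=1/12$ in randomized time polynomial in $B$, $L$, and $s$.*

(iii) *Under the randomized exponential time hypothesis, there is a $c>0$ such that, for every sufficiently large $s$, it cannot be solved for width $s$ in time $O((BL/\varepsilon)^{c\sqrt s})$.*

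*Proof*  Given $a_1,\dots,a_n,t\in\{0,\dots,h\}^r$, we encode the question whether some subset of the $a_i$ sums to $t$. The network has no inputs. It has binary roots $S_i,S'_i$ with free priors, and a chain $Y_0,\dots,Y_n$ with values in $\{0,1,\dots,r,\text{fail}\}$. The output is $Y_n$, and $Y_0=0$.

The table of $Y_i$ is fixed as follows. If $Y_{i-1}=\text{fail}$ or $S_i=S'_i$, then $Y_i=\text{fail}$. Otherwise $Y_i$ copies $Y_{i-1}$ with probability $1-1/i$ and is redrawn with probability $1/i$. A redraw gives $j\in\{1,\dots,r\}$ with probability $S_ia_{ij}/(rh)$, and gives 0 with the remaining probability. The width is $4(r+2)^2$.

The expert gives probability $t_j/(nrh)$ to each $j\ge1$, zero to fail, and the rest to 0. Take $L=1+\lceil\log_2(nrh)\rceil$ and $\varepsilon=1/(3h)$. A subset summing to $t$ gives an $L$-bounded exact fit, in which $S_i$ indicates membership and $S'_i=1-S_i$.

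Conversely, an $\varepsilon$-fit gives fail probability zero. The independent bits $S_i,S'_i$ then always differ, so both are deterministic. The last redraw occurs at each step with probability $1/n$. Hence

$$\Pr(Y_n=j)=\frac{\sum_iS_ia_{ij}}{nrh}.$$

The integer in the numerator differs from $t_j$ by at most $(e^\varepsilon-1)h<1$, so it equals $t_j$. Thus we can decide the subset question by running the algorithm with a time limit and checking its output.

For (i), take $r=1$. This is SUBSET SUM (Garey and Johnson [21]).

For (ii) and (iii), start from a one-in-three formula with $m$ clauses. Write each variable's vector of clause incidences as $r$ numbers of at most $\lceil m/r\rceil$ digits in base 4. Encode the all-ones vector in the same way as $t$, and take $h=4^{\lceil m/r\rceil}$. No carries occur, so solutions correspond to one-in-three assignments.

Taking $r=m$ proves (ii). For (iii), take $r=\lfloor\sqrt s/2\rfloor-2$, which is at least $\sqrt s/3$ for large $s$. The running time would be $m^{O(1)}2^{6cm}$, which is impossible if $c<c_0/6$. ■

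We next consider the oracle. The following bound is unconditional and needs no fixed tables.

**THEOREM 4** *For every $n$ there is a Bayesian structure of width 18, with $n$ binary inputs and free tables, for which the following holds. Suppose that the expert either*

(a) *answers exactly, but only when each input is 0, 1, or unobserved; or*

(b) *accepts all evidence, but may err by $\eta=(2/3)^{n/2}$.*

*Then finding a $(1/10)$-fit with probability $2/3$ requires $\Omega((3/2)^{n/2})$ queries in the worst case, even when the expert is a 2-bounded setting of the structure.*

*Proof*  The inputs $X_i$ are independent fair bits. Choose functions $a_1,\dots,a_n$ independently and uniformly from the three functions $x$, $1-x$, and $(-1)^x$. Put

$$Y_0=1,\qquad Y_i=Y_{i-1}a_i(X_i)\in\{-1,0,1\},\qquad\Pr(H=1\mid Y_n)=\tfrac12+\tfrac14Y_n.$$

The belief in $H=1$ is $\frac12+\frac14\prod_i\bar a_i$, where $\bar a_i$ is the mean of $a_i$ under the normalized vector $\lambda_i$.

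Fix a query. In model (a), each $\bar a_i$ vanishes with probability $1/3$. The answer therefore differs from $1/2$ with probability $(2/3)^n\le\eta$. In model (b), let the expert answer $1/2$ whenever this is permitted. We have $\mathbb E|\bar a_i|\le2/3$, so $\mathbb E\prod_i|\bar a_i|\le\eta^2$. By Markov's inequality, the answer again differs from $1/2$ with probability at most $\eta$.

Fix the coins of an algorithm making at most $q$ queries, and run it with every answer equal to $1/2$. The real run departs from this one with probability at most $q\eta$.

Distinct choices of $a$ give distinct functions $\prod_ia_i(x_i)$, because no two of the three options are proportional. So at some tangible evidence their beliefs are distinct members of $\{1/4,1/2,3/4\}$. The ratio is at least $3/2>e^{1/5}$, and it exceeds $e^{1/5}$ at nearby strictly positive evidence as well. One output can therefore be a $(1/10)$-fit for at most one $a$. The success probability is at most $q\eta+3^{-n}$. ■

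## 9. RELATED WORK

The problem comes from Valtorta and Loveland [4], and the earlier oracle results for rule bases are due to Valtorta [5]. Greiner et al. [22] proved further hardness results for fitting tables to a given set of labeled queries.

The closest positive results learn multiplicity automata [6, 11] and low-rank sequence distributions [7, 8]. Their running times are polynomial in the rank, and Liu and Moitra [8] need only conditional samples. They do not return tables for a prescribed structure, and [7, 8] measure error in total variation. Theorem 1 returns such tables, with uniform relative error, but requires bounded width and exact answers. Section 8 shows that neither requirement can be dropped from SRO.

Algorithms that recover the tables of hidden variables from samples are known under nonsingularity conditions (Mossel and Roch [23]), for two-state trees (Cryan et al. [24]), and for mixtures of a fixed number of product distributions (Feldman et al. [25]). Arora et al. [9] solve nonnegative matrix factorization exactly for fixed rank, by reducing it to real algebra in a fixed number of variables. Their problem has one hidden variable and an explicitly given table. Lemma 6 uses the same kind of tool, but applies it to the interfaces between arbitrarily many hidden variables.

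Cedillo Vayson de Pradenne and Cotler [26] recently gave proper agnostic learning algorithms for matrix product states and tree tensor networks, also by dynamic programming over data of bounded dimension. Their tensors are complex, and their error is additive in fidelity. Their analysis uses isometric normal forms, which do not preserve nonnegativity. We know of no earlier polynomial-time method that returns the tables of an arbitrary bounded-width network with hidden variables, even when its observable distribution is given exactly in compact form.

Multiplicative rounding of messages is a standard device in approximation schemes for inference (see Mauá et al. [27]), and linear spans as invariants go back to Karr [28]. What is new here is the search over patterns of subspaces, together with the enclosures that make this search sound in the presence of cancellation.

## 10. CONCLUSION

For networks of bounded width, approximate fitting becomes tractable when the algorithm may put uncertain evidence to an exact expert. This holds for Bayesian and Dempster–Shafer networks, for synthesis and refinement, and without any identifiability assumption. For fixed width, the number of questions is quadratic in the size of the network and does not depend on the accuracy sought.

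The exponent of our running time is large, so the result classifies the problem without yet giving a practical method. Theorem 3 indicates that the exponent must grow with the width, but leaves its precise order open. That theorem uses fixed tables, and we have not settled exact synthesis at fixed width when all tables are free. Finally, Theorem 4 rules out a uniform guarantee from an inexact expert. We have not determined whether such an expert suffices to find tables that are accurate on average.

## References

1. Pearl, J., *Probabilistic Reasoning in Intelligent Systems*, Morgan Kaufmann, San Mateo, Calif., 1988.

2. Lauritzen, S. L., and Spiegelhalter, D. J., Local computations with probabilities on graphical structures and their application to expert systems, *J. Roy. Stat. Soc. Ser. B* **50**, 157–224, 1988.

3. Andreassen, S., Woldbye, M., Falck, B., and Andersen, S. K., MUNIN—a causal probabilistic network for interpretation of electromyographic findings, *Proceedings of IJCAI-87*, 366–372, 1987.

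4. Valtorta, M., and Loveland, D. W., On the complexity of belief network synthesis and refinement, *Int. J. Approx. Reasoning* **7**, 121–148, 1992.

5. Valtorta, M., Some results on knowledge base refinement with an oracle, Tech. Rep. TR89005, Dept. of Computer Science, Univ. South Carolina, 1989.

6. Beimel, A., Bergadano, F., Bshouty, N. H., Kushilevitz, E., and Varricchio, S., Learning functions represented as multiplicity automata, *J. ACM* **47**, 506–530, 2000.

7. Kakade, S. M., Krishnamurthy, A., Mahajan, G., and Zhang, C., Learning hidden Markov models using conditional samples, arXiv:2302.14753, 2023.

8. Liu, A., and Moitra, A., Model stealing for any low-rank language model, arXiv:2411.07536, 2024.

9. Arora, S., Ge, R., Kannan, R., and Moitra, A., Computing a nonnegative matrix factorization—provably, *Proceedings of STOC 2012*, 145–162, 2012.

10. Bodlaender, H. L., A linear-time algorithm for finding tree-decompositions of small treewidth, *SIAM J. Comput.* **25**, 1305–1317, 1996.

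11. Marušić, I., and Worrell, J., Complexity of equivalence and learning for multiplicity tree automata, *J. Mach. Learn. Res.* **16**, 2465–2500, 2015.

12. Coupé, V. M. H., and van der Gaag, L. C., Properties of sensitivity analysis of Bayesian belief networks, *Ann. Math. Artif. Intell.* **36**, 323–356, 2002.

13. Schwartz, J. T., Fast probabilistic algorithms for verification of polynomial identities, *J. ACM* **27**, 701–717, 1980.

14. Agarwal, P. K., Har-Peled, S., and Varadarajan, K. R., Approximating extent measures of points, *J. ACM* **51**, 606–635, 2004.

15. Angluin, D., Learning regular sets from queries and counterexamples, *Inf. Comput.* **75**, 87–106, 1987.

16. Rivest, R. L., and Schapire, R. E., Inference of finite automata using homing sequences, *Inf. Comput.* **103**, 299–347, 1993.

17. Basu, S., Pollack, R., and Roy, M.-F., On the combinatorial and algebraic complexity of quantifier elimination, *J. ACM* **43**, 1002–1045, 1996.

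18. Shafer, G., Shenoy, P. P., and Mellouli, K., Propagating belief functions in qualitative Markov trees, *Int. J. Approx. Reasoning* **1**, 349–400, 1987.

19. Balke, A., and Pearl, J., Bounds on treatment effects from studies with imperfect compliance, *J. Amer. Stat. Assoc.* **92**, 1171–1176, 1997.

20. Impagliazzo, R., Paturi, R., and Zane, F., Which problems have strongly exponential complexity?, *J. Comput. Syst. Sci.* **63**, 512–530, 2001.

21. Garey, M. R., and Johnson, D. S., *Computers and Intractability*, Freeman, New York, 1979.

22. Greiner, R., Grove, A. J., and Schuurmans, D., Learning Bayesian nets that perform well, *Proceedings of UAI-97*, 1997 (arXiv:1302.1542).

23. Mossel, E., and Roch, S., Learning nonsingular phylogenies and hidden Markov models, *Ann. Appl. Probab.* **16**, 583–614, 2006.

24. Cryan, M., Goldberg, L. A., and Goldberg, P. W., Evolutionary trees can be learned in polynomial time in the two-state general Markov model, *SIAM J. Comput.* **31**, 375–397, 2001.

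25. Feldman, J., O'Donnell, R., and Servedio, R. A., Learning mixtures of product distributions over discrete domains, *SIAM J. Comput.* **37**, 1536–1564, 2008.

26. Cedillo Vayson de Pradenne, C., and Cotler, J., Proper agnostic learning of matrix product states and tree tensor networks, arXiv:2609.30148, 2026.

27. Mauá, D. D., de Campos, C. P., and Zaffalon, M., Updating credal networks is approximable in polynomial time, *Int. J. Approx. Reasoning* **53**, 1183–1199, 2012.

28. Karr, M., Affine relationships among variables of a program, *Acta Informatica* **6**, 133–151, 1976.
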